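# Hipsters Could Settle Down: Abundant Equilibria on Random $k$-Out Networks, and Exponentially Long Unrest for Large $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

People who want to resemble their neighbors without duplicating them can keep changing style indefinitely. In the game of Golman, Jain and Saraf, the proven explanation is that some networks have no pure equilibrium. We ask whether equilibria are missing from a typical network. Let each of $N$ people observe $k$ others at random, with $k$ fixed, and let each dimension of identity take at least five values. We prove that for every $k\ge2$ and every uniqueness weight $\lambda>1/k$, there are exponentially many pure Nash equilibria with probability tending to one. Yet if $k$ is sufficiently large for the given identity space, and $\lambda k$ is at least a constant depending only on the dimension, society does not find them. From a start chosen independently of the network, any randomly scheduled better-reply dynamics leaves a fixed fraction of people dissatisfied for an exponentially long time, again with probability tending to one.

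**Keywords**: Conformity | Equilibrium Existence | Maximal Correlation | Random Directed Networks | Uniqueness

## Introduction

A fashion can fail to settle for two different reasons. There may be no assignment of styles with which everybody is content. Or such assignments may exist, while people who adjust one at a time do not arrive at any of them. An observer would see continual change in either case. Which of these describes a society moved by conformity and uniqueness?

Golman, Jain and Saraf (2019; see also Golman et al., 2022) introduced a game in which each person wants to be near the average of those she observes and identical to none of them. They proved convergence in a well-mixed population, and they showed that a directed ring of three people has no pure equilibrium. In their simulations on larger directed networks, almost every trial failed to converge. On 93 of their 100 networks no trial converged, so the trials cannot tell us whether those networks had an equilibrium.

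Related models point in different directions. With independently drawn payoff tables, existence depends on the connectivity of the network (Daskalakis, Dimakis and Mossel, 2011). In games with random payoffs, ties can create exponentially many equilibria (Amiet et al., 2021). With a random mixture of conformists, rebels and stubborn players, large sparse networks almost never have an equilibrium (Cao, Sánchez and Zhang, 2026).

The closest mathematical work is by Anastos, Cooley, Kang and Kwan (2023). Their majority 2-colorings are the equilibria of a two-style anti-coordination game. By a second moment argument they show that, in binomial random digraphs of diverging degree, all but $o(N)$ people can be satisfied. They also note an overlap gap, which is heuristic evidence that such colorings are hard to find. To our knowledge, neither exact existence nor a lower bound on convergence time has been established for the conformity and uniqueness game on random networks.

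We establish both. With at least five values per dimension, exact equilibria typically exist as soon as everyone observes two random people. With sufficiently many neighbors and a uniqueness motive that is not too weak, those equilibria repel the dynamics.

The existence proof might seem to require an optimization over joint distributions of pairs of styles, which has about 40,000 variables for the 200 styles used in the simulations. We avoid that calculation by means of maximal correlation (Witsenhausen, 1975). The only possible obstacle turns out to be parity, the same feature that defeats the three-person ring, and a second neighbor removes it.

## Model 1: Identity Expression on a Random Network

Each of $N$ people chooses a style $x_i$ from $S=\{0,\dots,m\}^d$, and we write $s=|S|$. Person $i$ observes a set $\eta(i)$ of others. Following Golman et al. (2019), her utility at the profile $X$ is

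$$u_i(X)=-\|x_i-\bar x_{\eta(i)}\|^2-\lambda\,\#\{j\in\eta(i):x_j=x_i\},\tag{1}$$

where $\bar x_{\eta(i)}$ is her neighbors' mean style and $\lambda\ge0$.

In the *random $k$-out network*, the sets $\eta(i)$ are independent, and each is uniform among the $k$-element sets not containing $i$. An event holds *with high probability* if its probability tends to one as $N\to\infty$ with all other parameters fixed.

**Definition 1 (Sampling equilibrium).** Draw $k$ styles independently from a distribution $p$ on $S$, and choose uniformly among the best replies to them. If the chosen style again has distribution $p$, then $p$ is a *sampling equilibrium*.

This is a version of the sampling best response equilibrium of Oyama, Sandholm and Tercieux (2015). One always exists, by Brouwer's theorem. It describes people who draw fresh neighbors whenever they choose, so it does not by itself provide a stable profile on a fixed network.

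## Results: Equilibria on Random Networks

**Theorem 1.** *Fix $d\ge1$, $m\ge4$ and $\lambda>1/k$, and consider the game (1) on the random $k$-out network.*

*(a) Let $k\ge2$, and let $p$ be any sampling equilibrium. There is a $c>0$ such that, with high probability, the game has at least $e^{cN}$ pure Nash equilibria in which the number of people choosing each style $a$ is within one of $Np_a$.*

*(b) Let $k=1$. With high probability, the game has no pure Nash equilibrium.*

The Supplementary Materials contain the proof. Its central step is Lemma 2, which shows that two copies of a sampling equilibrium that respond to the same neighbors can be jointly stationary only if they are independent.

When $\lambda\le1/k$, unanimity is an equilibrium. So for $k\ge2$ and $m\ge4$, no strength of the uniqueness motive prevents a typical network from having an equilibrium. Part (a) includes the values $d=1$, $m=199$ and $\lambda=1.5$ used by Golman et al., together with their maximum out-degree $k=5$. Part (b) shows that the odd ring is typical when each person observes just one other.

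We turn next to whether people can reach these equilibria.

## Model 2: Adjustment in Random Order

**Definition 2 (Randomly scheduled better-reply dynamics).** At each step, one person is drawn uniformly, independently of the network and the past. If she has no strictly better reply, she keeps her style. Otherwise she either keeps it or adopts a strictly better one. She does the latter with conditional probability at least $1/s$, given the network, the past and the draw. Her choice may depend in any way on the whole network and history.

The definition includes trying one random style, searching until an improvement appears, and choosing a best reply. It also allows a planner, who knows all the equilibria, to tell each mover which improvement to adopt.

## Results: Long Unrest on Random Networks

**Theorem 2.** *For each $d\ge1$ there is a constant $\Lambda_d$, with $\Lambda_1=5$, and for each $m\ge4$ there is a $k_0=k_0(d,m)$, with the following property. Fix $k\ge k_0$ and $\lambda\ge\Lambda_d/k$. Run any randomly scheduled better-reply dynamics on the random $k$-out network, starting from a profile chosen independently of the network. With probability $1-e^{-\Omega(N)}$, at least $N/k^2$ people have a strictly better reply at every step up to time $e^{N/(2k)}$.*

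This proof is also in the Supplementary Materials. It shows that, for a suitable small $\delta$, changing the styles of about a fraction $\delta$ of the people in any nearly stable profile dissatisfies a much larger fraction. Most dissatisfied people therefore still agree with that profile, and the next move tends to lead away from it. The underlying comparison is between a sensitivity of order $\sqrt\delta$ and an entropy of order $\delta\log(1/\delta)$. The same comparison explains isolated solutions of the symmetric binary perceptron (Abbe, Li and Sly, 2021; Perkins and Xu, 2021).

Taking $k_0\ge\Lambda_d$, Theorem 2 covers every $\lambda\ge1$. It also covers fixed values of $\lambda k\ge\Lambda_d$, where the two motives remain comparable as $k$ grows. In one dimension this includes $\lambda k=7.5$, the value for a person with five neighbors in the original simulations.

## Discussion

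Under the hypotheses of Theorem 2, both theorems apply. A typical network then has exponentially many stable arrangements, and its members spend an exponentially long time without approaching a state of general contentment. Long-lasting change is therefore compatible with preferences that could all be satisfied at once. In this regime it also requires neither clustering nor community structure.

The existence method applies beyond this game. We note after the proof of Theorem 1 that, for every even $k$, it gives an exact majority 2-coloring of the random $k$-out digraph with high probability, with color classes as equal as possible.

Our results have two main limits. First, our networks have equal out-degrees and little clustering, so the theorems do not decide what happens on the particular networks that Golman et al. simulated. Second, $k_0$ comes from a compactness argument and is not explicit. At $k=5$ we prove that equilibria exist, but we do not prove that they take exponentially long to reach.

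## Materials and Methods

### The Networks

We calculate in the *list model*, in which each $\eta(i)$ is a list of $k$ independent uniform draws from all $N$ people. The probability that no list contains its owner or a repetition is

$$\left(\frac{(N-1)\cdots(N-k)}{N^k}\right)^N\longrightarrow e^{-k(k+1)/2}.$$

Conditioning on this event gives the random $k$-out network. Upper bounds on probabilities, and on expectations of nonnegative variables, therefore transfer at the cost of a factor independent of $N$.

### Small Subgraph Conditioning

We use the method of Robinson and Wormald (1994), in the form of Janson (1995, Theorem 1). Let $W\ge0$ and integer counts $C_1,C_2,\dots$ be random variables depending on $N$, with $EW>0$. Let $\nu_\ell>0$ and $\kappa_\ell\ge-1$ be constants. Assume the following.

1. Every finite collection of the $C_\ell$ converges in law to independent Poisson variables with means $\nu_\ell$.
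2. Under the law with density $W/EW$, the same holds with means $\nu_\ell(1+\kappa_\ell)$.
3. $EW^2/(EW)^2\to\exp(\sum_\ell\nu_\ell\kappa_\ell^2)<\infty$.

Then $W/EW$ converges in law jointly with the $C_\ell$. Its limit is almost surely positive on the event that the limit of $C_\ell$ is zero for every $\ell$ with $\kappa_\ell=-1$.

### Gaussian Isoperimetry

Let $D$ be a $C$-Lipschitz function of a standard Gaussian vector, and let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality (Borell, 1975) gives, for $\gamma>0$,

$$P(D<\gamma)\ge\Phi\big(\Phi^{-1}(P(D\le0))+\gamma/C\big).\tag{2}$$

## References

Abbe, E., Li, S., and Sly, A. (2021). Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. *Proceedings of FOCS 2021*.

Amiet, B., Collevecchio, A., Scarsini, M., and Zhong, Z. (2021). Pure Nash equilibria and best-response dynamics in random games. *Mathematics of Operations Research*, 46:1552–1572.

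Anastos, M., Cooley, O., Kang, M., and Kwan, M. (2023). Partitioning problems via random processes. arXiv:2307.06453.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216.

Cao, W., Sánchez, A., and Zhang, B. (2026). Network games with heterogeneous players. arXiv:2607.05932.

Daskalakis, C., Dimakis, A. G., and Mossel, E. (2011). Connectivity and equilibrium in random games. *Annals of Applied Probability*, 21:987–1016.

Derrida, B. and Pomeau, Y. (1986). Random networks of automata: A simple annealed approximation. *Europhysics Letters*, 1:45–49.

Golman, R., Bugbee, E. H., Jain, A., and Saraf, S. (2022). Hipsters and the cool: A game theoretic analysis of identity expression, trends, and fads. *Psychological Review*, 129:4–17.

Golman, R., Jain, A., and Saraf, S. (2019). Hipsters and the cool: A game theoretic analysis of social identity, trends and fads. arXiv:1910.13385.

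Janson, S. (1995). Random regular graphs: Asymptotic distributions and contiguity. *Combinatorics, Probability and Computing*, 4:369–405.

Oyama, D., Sandholm, W. H., and Tercieux, O. (2015). Sampling best response dynamics and deterministic equilibrium selection. *Theoretical Economics*, 10:243–281.

Perkins, W. and Xu, C. (2021). Frozen 1-RSB structure of the symmetric Ising perceptron. *Proceedings of STOC 2021*.

Robinson, R. W. and Wormald, N. C. (1994). Almost all regular graphs are Hamiltonian. *Random Structures & Algorithms*, 5:363–374.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28:100–113.

## Supplementary Materials

### Formal Definitions

A *sample* is a vector $\mathbf v\in S^k$. Let $B(\mathbf v)$ be the set of best replies to it under (1), and let $b(\cdot\mid\mathbf v)$ be the uniform distribution on that set. The sample seen by person $i$ at the profile $X$ is $X_{\eta(i)}$. The *parity* of a style is the parity of its coordinate sum. Two styles are *adjacent* if they are at distance one.

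For distributions $p$ on $S$ and $\pi$ on $S^2$, define

$$q(p)_a=E\,b(a\mid V),\qquad (Q\pi)(a,a')=E\big[b(a\mid V)\,b(a'\mid V')\big].$$

In the first formula, the $k$ entries of $V$ are independent with law $p$. In the second, the $k$ pairs $(V_j,V_j')$ are independent with law $\pi$. Sampling equilibria are the fixed points of $q$. The map $Q$ is an analogue of the two-copy map of Derrida and Pomeau (1986).

The *type* of a profile, or of a pair of profiles, is its empirical distribution. Let $\mathrm{Mult}(\mu;\nu)$ be the probability that $N$ independent draws from $\nu$ have type $\mu$. With $\mathrm{KL}$ denoting relative entropy,

$$\mathrm{Mult}(\mu;\nu)=\mathrm{Mult}(\mu;\mu)\,e^{-N\,\mathrm{KL}(\mu\|\nu)}.\tag{3}$$

On a set of $n$ points, Stirling's formula gives $\mathrm{Mult}(\mu;\mu)\sim c_nN^{-(n-1)/2}\prod_a\mu_a^{-1/2}$, uniformly when the $\mu_a$ are bounded away from zero. We write $\mathrm{Ent}$ for Shannon entropy. Logarithms are natural.

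### Supplementary Results and Proofs

In Lemmas 1–4 we assume $m\ge4$, $k\ge2$ and $\lambda k>1$. We write $0,1,\dots,4$ for the styles having that first coordinate and all other coordinates zero.

**Lemma 1.**

*(a) $B(v,\dots,v)$ is the set of styles adjacent to $v$.*

*(b) There are samples $\mathbf v,\mathbf v'$ whose corresponding entries have equal parity, and best replies $a\in B(\mathbf v)$ and $a'\in B(\mathbf v')$ of opposite parity.*

*(c) Style $2$ is a best reply to some sample containing style $0$.*

*Proof.* In (a), choosing $v$ costs $\lambda k>1$, an adjacent style costs $1$, and any other style costs at least $2$.

A style nearest to the sample mean is a best reply whenever it is absent from the sample. Suppose $k\ne3$, and take $\lceil k/2\rceil$ zeros and $\lfloor k/2\rfloor$ fours. The mean is within $2/5$ of $2$, so $2$ is a best reply. The all-zero sample has best reply $1$. If $k=3$, then $(0,4,3)$ has best reply $2$, and $(0,0,3)$ has best reply $1$. These examples give (b) and (c). ∎

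Fix a sampling equilibrium $p$. By Lemma 1(a), its support is closed under adjacency, so $p$ has full support. Let $V\sim p^{\otimes k}$, and draw $A$ from $b(\cdot\mid V)$, so that $A\sim p$. Let $\mathcal H$ be the space of mean-zero functions in $L^2(p)$. Define

$$Kf(\mathbf v)=E[f(A)\mid V=\mathbf v],\qquad M(a,v)=P(V_1=v\mid A=a).$$

The operator $K:L^2(p)\to L^2(p^{\otimes k})$ is a contraction that preserves means. The stochastic matrix $M$ has stationary law $p$, so it preserves $\mathcal H$.

We have $\|f\|^2-\|Kf\|^2=E\operatorname{Var}(f(A)\mid V)$. Thus $\|Kf\|=\|f\|$ holds exactly when $f$ is constant on every set $B(\mathbf v)$. Any two styles of equal parity are joined by a path of even length, so by Lemma 1(a) such an $f$ depends only on parity. Let $\sigma\in\mathcal H$ be the parity function, centered and scaled to norm one. We have shown that

$$f\in\mathcal H,\quad\|Kf\|=\|f\|=1\quad\Longrightarrow\quad f=\pm\sigma,\text{ and }\sigma\text{ is constant on every }B(\mathbf v).\tag{4}$$

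**Lemma 2.**

*(a) The only fixed point of $Q$ with both marginals equal to $p$ is $p\otimes p$.*

*(b) The norm of $M$ on $\mathcal H$ is less than $k^{-1/2}$.*

*(c) $\operatorname{tr}M^\ell>0$ for every $\ell\ge2$.*

*Proof.* (a) The product is clearly a fixed point. Let $\pi$ be any fixed point with these marginals, and put $Rf(v)=E_\pi[f(V_1')\mid V_1=v]$. This is a contraction on $L^2(p)$, and both $R$ and $R^*$ fix constants. The equation $Q\pi=\pi$ reads

$$R=K^*R^{\otimes k}K.$$

Choose an orthonormal eigenbasis $e_0=1,e_1,\dots,e_{s-1}$ of $R^*R$, with singular values $1=\rho_0\ge\rho_1\ge\dots\ge\rho_{s-1}$. The number $\rho_1$ is the maximal correlation of $\pi$, and it vanishes only for the product. Suppose that $\rho_1>0$.

The tensor products of the $e_j$ form a singular basis for $R^{\otimes k}$, and their singular values are the corresponding products of the $\rho_j$. In particular, $R^{\otimes k}$ has norm $\rho_1$ on mean-zero functions. For any $j\ge1$ with $\rho_j=\rho_1$, we obtain

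$$\rho_1=\|Re_j\|\le\|R^{\otimes k}Ke_j\|\le\rho_1\|Ke_j\|\le\rho_1.$$

Equality holds throughout, so (4) gives $e_j=\pm\sigma$. Hence $\rho_2<\rho_1$.

Equality also places $K\sigma$ in the span of the tensor products with singular value $\rho_1$. These involve only $e_0$ and $e_1$. So $K\sigma(\mathbf v)$ depends only on the parities of the entries of $\mathbf v$. By (4), $K\sigma(\mathbf v)=\sigma(a)$ for every $a\in B(\mathbf v)$. This contradicts Lemma 1(b).

(b) Let $f,h\in\mathcal H$ have norm one. Since $b$ is symmetric in the sample entries, the Cauchy–Schwarz inequality gives

$$\sqrt k\,\langle h,Mf\rangle=E\Big[h(A)\,k^{-1/2}\sum_jf(V_j)\Big]\le1.$$

Equality would force $h(A)=k^{-1/2}\sum_jf(V_j)$ almost surely. Then $\|Kh\|=1$, so $h=\pm\sigma$ takes only two values. But a sum of $k\ge2$ independent copies of a nonconstant variable takes at least three. The inequality is therefore strict, and compactness gives (b).

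(c) We have $M(a,v)>0$ whenever $a$ is a best reply to a sample containing $v$. By Lemma 1, the closed walks $2\to1\to2$ and $2\to0\to1\to2$ have positive weight. Concatenating them gives every length $\ell\ge2$. ∎

Choose types $p^N$ with $|p^N_a-p_a|\le1/N$ for every $a$. In the list model, set

$$W=\sum_{X\text{ of type }p^N}\ \prod_{i=1}^N b(x_i\mid X_{\eta(i)}).$$

A term is positive exactly when everyone is playing a best reply at $X$.

**Lemma 3.** *We have $EW=\Theta(N^{-(s-1)/2})$ and*

$$\frac{EW^2}{(EW)^2}\longrightarrow\exp\Big(\sum_{\ell\ge1}\frac{k^\ell}{\ell}(\operatorname{tr}M^\ell-1)^2\Big)<\infty.$$

*Proof.* The lists are independent, so $EW=\mathrm{Mult}(p^N;q(p^N))$. Since $q$ is polynomial and fixes $p$, we have $\mathrm{KL}(p^N\|q(p^N))=O(N^{-2})$. Hence $EW\sim\mathrm{Mult}(p^N;p^N)$, which gives the first claim. We also have

$$EW^2=\sum_\pi\mathrm{Mult}(\pi;Q\pi),\qquad(EW)^2\sim\sum_\pi\mathrm{Mult}(\pi;p^N\otimes p^N),\tag{5}$$

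where both sums run over the joint types whose two marginals equal $p^N$.

Write $\pi=p^N\otimes p^N+(p\otimes p)h$, with $h\in\mathcal H\otimes\mathcal H$. Near zero, $h$ ranges over a translate of a fixed full-rank lattice in this space, scaled by $1/N$. Expanding $\pi^{\otimes k}$ to first order gives

$$Q\pi=(p\otimes p)(1+Lh)+O(\|h\|^2+1/N),\qquad L=k\,(M\otimes M)\big|_{\mathcal H\otimes\mathcal H}.\tag{6}$$

Lemma 2(b) gives $\|L\|<1$. We apply (3) to the two sums in (5), and fix a small $\varepsilon>0$.

For $\|h\|>\varepsilon$ and large $N$, both relative entropies are bounded below by a positive constant. This follows from Lemma 2(a), compactness and Pinsker's inequality. There are polynomially many such terms, so they are negligible.

For $\|h\|\le\varepsilon$, equation (6) and Pinsker's inequality bound both relative entropies below by $c\|h\|^2-O(N^{-2})$, for some $c>0$. When $\|h\|=O(N^{-1/2})$, they equal

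$$\tfrac12\|(I-L)h\|^2+o(1/N)\qquad\text{and}\qquad\tfrac12\|h\|^2+o(1/N),$$

respectively. The two sums have the same lattice and the same Stirling prefactors. After rescaling $h$ by $\sqrt N$, dominated convergence shows that their ratio tends to

$$\frac{\int e^{-\|(I-L)h\|^2/2}\,dh}{\int e^{-\|h\|^2/2}\,dh}=\frac1{\det(I-L)}=\exp\sum_{\ell\ge1}\frac{\operatorname{tr}L^\ell}{\ell}.$$

Finally, the trace of $M^\ell$ on $\mathcal H$ is $\operatorname{tr}M^\ell-1$. Therefore $\operatorname{tr}L^\ell=k^\ell(\operatorname{tr}M^\ell-1)^2$. ∎

Regard each list entry as a separate arc. Let $C_\ell$ count directed cycles of length $\ell$, so that $C_1$ counts loops.

**Lemma 4.** *Any finite collection of the $C_\ell$ converges in law to independent Poisson variables with means $k^\ell/\ell$. Under the law with density $W/EW$, the same holds with means $(k^\ell/\ell)\operatorname{tr}M^\ell$.*

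*Proof.* The reweighted law can be generated by first choosing $X$ uniformly among the profiles of type $p^N$. Given $X$, the lists are independent, and person $i$ has the list $(j_1,\dots,j_k)$ with probability

$$N^{-k}\,b(x_i\mid x_{j_1},\dots,x_{j_k})\big/q(p^N)_{x_i}.\tag{7}$$

A specified entry of her list therefore equals $j$ with probability $(M(x_i,x_j)+o(1))/(Np_{x_j})$.

A directed cycle uses one entry from each of $\ell$ different lists. Summing over the people and entries, and dividing by the $\ell$ rotations, we find that the expectation of $C_\ell$ tends to

$$\frac{k^\ell}{\ell}\sum_{a_1,\dots,a_\ell}M(a_1,a_2)\cdots M(a_\ell,a_1)=\frac{k^\ell}{\ell}\operatorname{tr}M^\ell.$$

In any joint factorial moment, the collections of vertex-disjoint cycles contribute the corresponding product of these limits. Every other collection of distinct cycles has more arcs than vertices. By (7), any $r$ specified entries take specified values with probability $O(N^{-r})$, so those collections contribute $O(1/N)$.

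The method of moments now gives the Poisson limits. For the original law, the same calculation applies with entry probability $1/N$. ∎

#### Proof of Theorem 1

(a) Lemmas 3 and 4 verify the hypotheses of small subgraph conditioning, with $\nu_\ell=k^\ell/\ell$ and $\kappa_\ell=\operatorname{tr}M^\ell-1$. By Lemma 2(c), only $\kappa_1$ can equal $-1$. It follows that

$$P(W\le EW/N\text{ and }C_1=0)\to0.$$

The random $k$-out network has no loops, so on it $W>EW/N$ with high probability. Here $EW$ still denotes the expectation in the list model. This proves existence.

To count equilibria, call person $i$ *indifferent* at $X$ if $|B(X_{\eta(i)})|\ge2$. Every style is adjacent to some style $v$ that itself has at least two adjacent styles. Considering the sample $(v,\dots,v)$ in (7), we see that people are independently indifferent, each with probability at least some constant $2c_0>0$.

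Let $W_0$ be the part of $W$ that comes from profiles with fewer than $c_0N$ indifferent people. By Chernoff's bound, $EW_0/EW$ is exponentially small. By Markov's inequality, $W-W_0\ge EW/(2N)$ with high probability on the random $k$-out network. Each term of $W-W_0$ is at most $2^{-c_0N}$, while $EW$ is only polynomially small. Hence exponentially many terms are positive.

(b) When $k=1$ and $\lambda>1$, a best reply has the opposite parity to the observed style. Any odd directed cycle therefore rules out an equilibrium. The first assertion of Lemma 4 holds for $k=1$ with the same proof. The sum of $1/\ell$ over odd $\ell\ge3$ diverges, so such a cycle exists with high probability. ∎

*Remark.* Take $S=\{0,1\}$, $k$ even, $\lambda k>1$ and $p=(1/2,1/2)$. The best replies are the least frequent styles in the sample, and Lemma 1(a) still holds. An evenly split sample gives Lemma 1(b), with $\mathbf v=\mathbf v'$. It also gives $M(0,0)>0$, which replaces the use of Lemma 1(c). The existence proof then applies unchanged, and yields the majority 2-colorings mentioned in the Discussion.

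#### Preparation for Theorem 2

Put $\theta=\lambda k/(1+\lambda k)$ and

$$g(a,v)=(1-\theta)\|a-v\|^2+\theta\,\mathbf 1\{a=v\}.$$

Then $B(\mathbf v)$ is the set of minimizers of $a\mapsto\sum_jg(a,v_j)$. We allow $\theta=1$ as a limiting case. Set $\Lambda_1=5$, and $\Lambda_d=1+4d(4\sqrt d+1)^d$ for $d\ge2$. From now on $m\ge4$ and $\theta\ge\Lambda_d/(1+\Lambda_d)$, and $p$ no longer denotes a sampling equilibrium.

**Lemma 5.** *Let $p$ be a distribution whose support $T$ consists of minimizers of $a\mapsto\sum_vg(a,v)p_v$. For any distinct $v,w\in S$, the function $a\mapsto g(a,v)-g(a,w)$ is nonconstant on $T$.*

*Proof.* If $\theta=1$, then $p$ is uniform on $S$ and the claim is immediate. Otherwise put $\Lambda=\theta/(1-\theta)\ge\Lambda_d$, and let $\mu$ be the mean of $p$. The hypothesis says that, for some $\Gamma$,

$$\Lambda p_a=\max\{\Gamma-\|a-\mu\|^2,\,0\}\qquad(a\in S).\tag{8}$$

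Suppose the function is constant on $T$. Then $T\setminus\{v,w\}$ lies in a hyperplane perpendicular to $v-w$.

Let $d\ge2$. If $\Gamma\le4d$, summing (8) gives $\Lambda\le4d(4\sqrt d+1)^d$, which is false. So $\Gamma>4d$, and $T$ contains a $3\times\dots\times3$ block of styles. A hyperplane contains at most $3^{d-1}<3^d-2$ points of this block, a contradiction.

Let $d=1$, so that $T$ is an interval. If $|T|=1$, then (8) gives $\Lambda=\Gamma\le1$, which is false. If $|T|=2$, translate $T$ to $\{0,1\}$. Subtracting the two equations in (8) gives $\Lambda(1-2\mu)=1-2\mu$. Thus $\mu=1/2$ and $\Gamma=1/4+\Lambda/2>9/4$, which puts a third style in $T$.

Hence $|T|\ge3$. A hyperplane is now a single point, so $|T|=3$ and $v,w\in T$. The function takes opposite values at $v$ and $w$, so both values are zero. This gives $\Lambda=(v-w)^2\le4$, a contradiction. ∎

For a distribution $p$, and a distribution $\pi$ on $S^2$ with first marginal $p$, define

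$$r_a=P(a\in B(V))+\frac1kP(a\notin B(V)),\qquad\psi(p)=\sum_ap_a\log\frac{r_a}{p_a},$$

$$\chi(\pi)=\sum_a\frac{p_a}{r_a}\,P\big(a\in B(V)\setminus B(V')\big).$$

Here $V$ and $V'$ are sampled as in the Formal Definitions. Call $\pi$ a *$\delta$-perturbation* of $p$ if it has first marginal $p$ and its mass off the diagonal lies in $[\delta/2,\delta]$.

**Lemma 6.** *Let $k\to\infty$ along a sequence on which $\theta_k\to\theta$, $p^k\to p$ and $\psi(p^k)\ge-1/k$. Let $T$ be the support of $p$, and let $\alpha=\min_{a\in T}p_a$.*

*(a) The pair $(\theta,p)$ satisfies the hypothesis of Lemma 5. Moreover, $r_a\to p_a$ for every $a$, and $\psi(p^k)\to0$.*

*(b) There is a $c>0$, depending only on $S$, $\theta$ and $p$, such that $\liminf\chi(\pi^k)\ge c\sqrt\delta$ for every fixed $\delta\in(0,\alpha/2]$ and all $\delta$-perturbations $\pi^k$ of $p^k$.*

*Proof.* (a) Every summand of $\psi$ is at most $1/e$. So for $a\in T$, the lower bound on $\psi$ keeps $r_a$ bounded away from zero. By the law of large numbers, each such $a$ minimizes $\sum_vg(a,v)p_v$ at the limiting value of $\theta$.

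Let $a\ne a'$. By Lemma 5 and the symmetry of $g$, the variance of $g(a,V_1)-g(a',V_1)$ has a positive limit. By the Berry–Esseen theorem, a tie between $a$ and $a'$ has probability $o(1)$. Thus $\sum_ar_a\to1$, and Jensen's inequality gives $\psi\le\log\sum_ar_a\to0$.

The summands of $\psi$ outside $T$ have limit superior at most zero. Any limit point $r^*$ of $r$ is therefore a probability distribution with $\mathrm{KL}(p\|r^*)\le0$. Hence $r^*=p$.

(b) Pass to a subsequence on which $\pi^k\to\pi$ and $\chi(\pi^k)$ tends to its limit inferior $\varepsilon$. We may assume that $\varepsilon<\alpha/4$. Define random vectors indexed by $a\in T$:

$$G_a=k^{-1/2}\sum_jg(a,V_j),\qquad G'_a=k^{-1/2}\sum_jg(a,V'_j),\qquad F=E[G'\mid V],\qquad\xi=G'-F.$$

By (a), $B(V)\subseteq T$ with probability $1-o(1)$, and $p^k_a/r_a\to1$ on $T$. So $G$ and $G'$ have a common minimizer with probability at least $1-\varepsilon-o(1)$. Also, each $a\in T$ minimizes both with probability at least $p_a-\varepsilon-o(1)\ge\alpha/2$.

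The coordinates of $G$ and $G'$ have bounded variances. The last fact therefore keeps the differences $EG_a-EG_{a'}$ and $EG'_a-EG'_{a'}$ bounded. Subtract one deterministic constant from all coordinates of $G$, and another from all coordinates of $F$, so that their means are bounded. This changes no minimizer.

Along a further subsequence, the central limit theorem gives a jointly Gaussian limit for $(G,F,\xi)$, which we denote by the same letters. The vector $\xi$ is centered and uncorrelated with $(G,F)$. In the limit it is therefore independent of them.

By Lemma 5, the limiting $G$ almost surely has a unique minimizer $A$. Having a given minimizer, and having a common minimizer, are closed conditions. Consequently $P(A=a)=p_a$, and $A$ minimizes $F+\xi$ with probability at least $1-\varepsilon$. By the symmetry and independence of $\xi$, the same holds for $F-\xi$. Hence

$$P(A\text{ minimizes both }F+\xi\text{ and }F-\xi)\ge1-2\varepsilon.\tag{9}$$

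On this event $A$ also minimizes $F$. So each $a\in T$ minimizes $F$ with probability at least $\alpha/2$.

Next we bound the size of $\xi$ from below. There are $v\in T$ and $w\ne v$ with $\pi(v,w)\ge\delta/(2s^2)$, and we have $\pi(v,v)\ge p_v/2$. Lemma 5 supplies $a,a'\in T$ for which $\phi=g(a,\cdot)-g(a',\cdot)$ satisfies $\phi(v)\ne\phi(w)$. Therefore

$$\operatorname{Var}(\xi_a-\xi_{a'})=E_\pi\operatorname{Var}(\phi(V_1')\mid V_1)\ge\frac{\pi(v,v)\pi(v,w)}{p_v}\big(\phi(v)-\phi(w)\big)^2\ge c_1^2\delta.$$

There are finitely many pairs $(v,w)$, so $c_1\in(0,1]$ can be chosen to depend only on $S$, $\theta$ and $p$. With probability at least $1/4$, the range of the coordinates of $\xi$ is then at least $c_1\sqrt\delta$.

Condition on such a value of $\xi$, and put $\gamma=c_1\sqrt\delta/s$. Split $T$ into nonempty parts $T_1,T_2$ with $\min_{T_2}\xi-\max_{T_1}\xi\ge\gamma$. Let

$$D=\min_{T_1}F-\min_{T_2}F.$$

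If $0\le D<\gamma$, then all minimizers of $F+\xi$ lie in $T_1$, and all minimizers of $F-\xi$ lie in $T_2$. The event in (9) then fails.

The variable $D$ is a Lipschitz function of a standard Gaussian vector, with a constant depending only on $S$. Both $P(D\le0)$ and $P(D\ge0)$ are at least $\alpha/2$. If $P(D\le0)\ge1-\alpha/4$, then $P(D=0)\ge\alpha/4$. Otherwise $P(D\le0)$ lies in $[\alpha/2,\,1-\alpha/4]$, and we apply (2). In either case $P(0\le D<\gamma)\ge c_2\gamma$, where $c_2>0$ depends only on $S$ and $\alpha$.

Comparing with (9) gives $2\varepsilon\ge c_1c_2\sqrt\delta/(4s)$. ∎

Let $\beta(\delta)=\delta\log(es/\delta)$. At most $e^{N\beta(\delta)}$ profiles lie within Hamming distance $\delta N$ of a given profile, and $\beta(\delta)\ge\delta$.

**Lemma 7.** *There is a $k_0(d,m)$ with the following property. If $k\ge k_0$, $\lambda k\ge\Lambda_d$ and $\psi(p)\ge-1/k$, then there is a $\delta\in[1/k,1/2]$ such that*

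$$\psi(p)\le\delta/10,\qquad\mathrm{Ent}(p)\ge3\beta(\delta),\qquad\chi(\pi)\ge20s\,\beta(\delta)$$

*for every $\delta$-perturbation $\pi$ of $p$.*

*Proof.* Otherwise, take a sequence of counterexamples with $k\to\infty$, $\theta_k\to\theta$ and $p^k\to p$. By Lemmas 5 and 6(a), $p$ has at least two support points, so $\mathrm{Ent}(p)>0$.

Let $c$ and $\alpha$ be as in Lemma 6. Since $\beta(\delta)=o(\sqrt\delta)$, we can fix $\delta\le\alpha/2$ with $3\beta(\delta)<\mathrm{Ent}(p)$ and $20s\beta(\delta)<c\sqrt\delta$. By Lemma 6, this $\delta$ meets all the requirements for $p^k$ once $k$ is large. This is a contradiction. ∎

#### Proof of Theorem 2

Take $k_0\ge40$ as in Lemma 7, and condition on the initial profile. Call a profile $Z$ *calm* if fewer than $N/k^2$ people have $z_i\notin B(Z_{\eta(i)})$. We must show that the dynamics is unlikely to visit a calm profile by time $\tau=e^{N/(2k)}$.

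Set

$$\omega(Z)=k^{-\#\{i\,:\,z_i\notin B(Z_{\eta(i)})\}}.$$

Since $(\log k)/k\le1/10$, the indicator that $Z$ is calm is at most $e^{N/(10k)}\omega(Z)$. In the list model, a profile of type $p$ satisfies

$$E\,\omega(Z)=\prod_ar_a^{Np_a}=e^{N(\psi(p)-\mathrm{Ent}(p))}.\tag{10}$$

There are at most $e^{N\,\mathrm{Ent}(p)}$ profiles of type $p$. If $\psi(p)<-1/k$, the expected number of calm ones is therefore at most $e^{-0.9N/k}$.

Fix any other type $p$. Take $\delta$ from Lemma 7, and write $\beta=\beta(\delta)$. By (10), the expected number of calm profiles of type $p$ is at most $e^{\delta N/5}$. The expected number of these within distance $\delta N$ of the initial profile is at most

$$e^{N(\beta+\delta/5-\mathrm{Ent}(p))}\le e^{-\delta N}.$$

The *shell* of $Z$ is the set of profiles at Hamming distance between $\delta N/2$ and $\delta N$ from $Z$. Call $Z$ *repelling* if every $Y$ in its shell satisfies

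$$J(Z,Y):=\#\{i:z_i\notin B(Y_{\eta(i)})\}\ge10s\delta N.$$

Fix $Z$ of type $p$ and $Y$ in its shell. Their joint type $\pi$ is a $\delta$-perturbation of $p$. Reweighting the list model by $\omega(Z)/E\omega(Z)$ keeps the lists independent. Under this law, $J(Z,Y)$ is a sum of independent indicators with mean at least $N\chi(\pi)\ge20s\beta N$. By Chernoff's bound, it is less than $10s\delta N$ with probability at most $e^{-5s\beta N/2}$.

Summing over $Y$ and $Z$, the expected number of calm profiles of type $p$ that are not repelling is at most

$$e^{N(\delta/5+\beta-5s\beta/2)}\le e^{-\delta N}.$$

All these expectation bounds transfer to the random $k$-out network, up to a constant factor.

Now fix the network, and fix a repelling $Z$ at distance more than $\delta N$ from the initial profile. Let $\Delta_t$ be the distance from the profile at time $t$ to $Z$. Inside the shell, a step decreases $\Delta_t$ with probability at most $\delta$, because the person drawn must disagree with $Z$.

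On the other hand, at least $10s\delta N-\delta N\ge9s\delta N$ people agree with $Z$ and have a strictly better reply. By Definition 2, a step increases $\Delta_t$ with probability at least $9\delta$. Since $8\delta-\frac89\cdot9\delta=0$, the process $9^{-\Delta_t}$ is a supermartingale until it leaves the shell.

By optional stopping, starting from $\Delta_t=\lfloor\delta N\rfloor$, the probability of leaving the shell on its inner side is at most

$$9^{\delta N/2-\lfloor\delta N\rfloor}\le9\cdot3^{-\delta N}.$$

A visit to $Z$ by time $\tau$ requires such a crossing, beginning at one of at most $\tau$ times. Its probability is therefore at most $9\tau\,3^{-\delta N}$.

Finally, sum over the calm profiles and over the at most $(N+1)^s$ types. Using $\delta\ge1/k$ and $\log3-1/5>0.89$, the probability of visiting any calm profile by time $\tau$ is at most

$$O\big((N+1)^s\big)\Big(e^{-0.9N/k}+2e^{-N/k}+9e^{N/(2k)}e^{-0.89N/k}\Big)=e^{-\Omega(N)}.\qquad∎$$
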